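# Label Trees for Neighborhood Prediction: Tight Hardness of Approximating the Training Cost at Out-Degree $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-scale neighborhood prediction, the self-supervised task behind GIANT (Chien et al., 2022), trains an encoder to predict the neighbors of a node through a tree of label clusters. The work this takes depends on the tree, which is chosen heuristically. We determine how close an efficient method can come to the cheapest tree in the worst case. Cost is the standard training cost of a probabilistic label tree, and $k$ is the maximum out-degree, that is, the maximum number of labels per instance.

Our main result is that, for every sufficiently large fixed $k$, the optimal cost is NP-hard to approximate within $2^{c\sqrt{\log k}}$ on directed graphs with unrestricted in-degree. Here $c>0$ is an absolute constant. Unless P = NP, this excludes every constant ratio and every ratio polylogarithmic in $k$. The bound is tight up to the value of $c$: a randomized polynomial-time algorithm has expected ratio $2^{O(\sqrt{\log k})}$ on all inputs. In contrast, the PIFA embedding used in GIANT, with identity features and followed by exact balanced 2-means, can lose a factor $\Omega(k^{1/3})$.

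## 1 Introduction

Graphs whose nodes carry text can supervise their own feature extractors. GIANT (Chien et al., 2022) does this by treating each row of the adjacency matrix as a multi-label and fine-tuning a language model to predict it. This is an extreme multi-label classification (XMC) problem with one label per node. It is made tractable by a *label tree*, in which the model predicts coarse clusters of neighbors first and then refines them (Prabhu et al., 2018; Zhang et al., 2021).

Chien et al. build the tree by balanced clustering of Positive Instance Feature Aggregation (PIFA) embeddings. They note that this choice had no theoretical support, and they analyze it for one split of a dense two-block model. This leaves open how good a whole hierarchy can be found on an arbitrary sparse graph.

We study this question for the training cost of the tree. With $n$ labels, exact minimization is NP-hard and an $O(\log n)$-approximation is known (Busa-Fekete et al., 2019). Huffman coding gives ratio $O(k)$. One might expect the truth to be logarithmic in $k$, as it is for set cover. We show that it is larger than every power of $\log k$. The cause is that the scales must be nested: each of about $\sqrt{\log k}$ scales can force a loss of a factor two, and these losses multiply.

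The paper makes three contributions.

**1.** For every sufficiently large fixed $k$, the optimal training cost is NP-hard to approximate within $2^{\Omega(\sqrt{\log k})}$ on directed graphs of out-degree at most $k$ (Theorem 4.1). This is the main result.

**2.** The bound is sharp up to the constant in the exponent, because a randomized polynomial-time algorithm attains expected ratio $2^{O(\sqrt{\log k})}$ (Theorem 4.2).

**3.** PIFA with identity features and exact balanced 2-means has ratio $\Omega(k^{1/3})$ on some undirected $k$-regular graphs (Proposition 4.5).

These are worst-case statements about computation, not about downstream accuracy. The hard instances have unbounded in-degree. All proofs are in the Appendix.

## 2 Background and related work

**General notation.** Logarithms are binary unless a base is shown. For a partition $P$, we write $P(u)$ for the part containing $u$ and $\#_P(S)$ for the number of parts that meet $S$. A *hierarchy* is a sequence of partitions in which each refines the next. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

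**Label trees and their cost.** The input is a list of sets $S_i\subseteq[n]$ with $|S_i|\le k$. In neighborhood prediction, $S_i=\{l:\mathbf A_{il}=1\}$. A label tree $T$ is a rooted tree, of any arity, whose leaves are the labels. A tree node is *positive* for $S$ if its subtree contains a label of $S$. An instance is used to train the root and all children of its positive nodes (Jasinska et al., 2016). This is the teacher-forcing choice of negatives in XR-Transformer. Following Busa-Fekete et al. (2019), define
$$
c(T,S)=1+\#\{\text{nodes whose parent is positive for }S\},\qquad \mathrm{OPT}=\min_T\sum_i c(T,S_i).
$$

It is convenient to describe trees by prefix-free binary codes. For such a code, let $\tau(S)$ be the number of distinct nonempty prefixes of the codewords of $S$. Let $\mathrm{OPT}'$ be the minimum of $\sum_i\tau(S_i)$.

**Lemma 2.1.** *Let $n\ge2$ and let all $S_i$ be nonempty.*

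*(a) Every code gives a tree with $c(T,S_i)\le3\tau(S_i)$. Every tree gives a code with $\tau(S_i)\le2c(T,S_i)$.*

*(b) Every code determines partitions $Q^{(t)}$ of the labels, for $t=1,2,\dots$, whose parts have size at most $4^t$ and which satisfy $\#_{Q^{(t)}}(S)\le1+\tau(S)/t$ for all $S$. If $t$ divides $t'$, then $Q^{(t)}$ refines $Q^{(t')}$.*

Part (a) is essentially the binarization lemma of Busa-Fekete et al.

An empty set costs 1 in every tree. Unused labels can be put on a side branch, which adds 1 to each $\tau(S_i)$. We may therefore discard both.

Conversely, any list of sets can be realized as a directed graph. Take one node for each used label and one for each set, with arcs from each set to its labels. The label nodes have empty neighborhoods and add at most $\sum_i|S_i|\le\mathrm{OPT}'$ to the cost. So, up to constant factors, it suffices to study $\mathrm{OPT}'$ for lists of sets.

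**Earlier bounds.** For binary trees, the problem is equivalent to the binary merging problem of Ghosh et al. (2015), who proved NP-hardness and gave an $O(\log n)$-approximation. Busa-Fekete et al. (2019) obtained both results for arbitrary arity and treated multi-class and nested labels. Baharav et al. (2021) interpolate between similarity-based and frequency-based trees. We know of no published hardness of approximation for this cost. Our two theorems also apply to binary merging, with $k$ the maximum number of sets containing one element.

**Earlier techniques.** The reduction starts from the theorems of Håstad (2001) and Raz (1998), and it borrows three ideas:

- using a family of solutions that covers all answers (Feige and Kilian, 1998);
- placing one copy of a hard instance at each level of a tree (Halperin and Krauthgamer, 2003);
- obtaining large girth from unipotent matrices (Margulis, 1982).

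The algorithm uses a diffusion similar to personalized PageRank (Andersen et al., 2006). Its rounding adapts that of Garg et al. (2000) and uses the second-moment bound for percolation on trees (Lyons, 1992).

## 3 Methods

This section describes the algorithm that matches the lower bound. Let $k\ge2$, and set
$$
J=\lceil\sqrt{\log k}\rceil,\qquad K=2^J,\qquad p=\lceil\log(2k^3)\rceil .
$$
Note that $K^J\ge k$.

**Step 1: frequency classes.** Let $w_l$ be the number of sets containing $l$, and order the labels so that $w_1\ge w_2\ge\cdots$. Put $l$ in class $\lambda$, where $\lambda\in\{1,2,4,\dots\}$ is the least power of two with $l\le2^\lambda$. Steps 2–5 are run on each class separately, using the nonempty restrictions of the sets to that class. The resulting codewords are prefixed with $1^{\log\lambda}0$.

**Step 2: shortlists.** Put $t_j=\lceil\lambda/k\rceil K^{j-1}$. Let $J'$ be the number of $j\ge1$ with $6pt_j\le\lambda$, so that $J'\le J$. Let $\mathbf Z_{li}=\mathbf 1[l\in S_i]/\sqrt{w_l}$, which is the PIFA embedding with identity features. Define
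$$
\mathbf R=\Big(\mathbf I-\tfrac1{2k}\mathbf Z\mathbf Z^\top\Big)^{-1},\qquad N_j(l)=\{v:\mathbf R_{lv}\ge4^{-pt_j}\}.
$$

**Step 3: a linear program.** Consider the tree whose level-$j$ nodes are the sequences of labels $a=(v_{J'},\dots,v_j)$, with the empty sequence as root. Each label $l$ sends a unit flow $x_l$ from the root to level 1. It may use only sequences in which $v_h\in N_h(l)$ for every $h$. Minimize
$$
\sum_{j=1}^{J'}t_j\sum_iM_j(S_i),\qquad\text{where } M_j(S)=\sum_{a\text{ at level }j}\ \max_{l\in S}x_l(a).
$$

**Step 4: rounding.** For $x_l(a)>0$, let $e_l(a)=\lfloor\log_K(1/x_l(a))\rfloor$. The *$l$-copy* of $a$ consists of $a$ together with the sequence of values of $e_l$ along its path from the root. Different labels may have the same copy. The copies form a tree.

In one round, independently keep each edge of this tree with probability $K^{e-e'}$, where $e$ and $e'$ are the last exponents of the parent and of the child. Run $\lceil(J+1)\ln k\rceil$ independent rounds. Label $l$ picks a round and a fully kept root-to-leaf path of $l$-copies, if one exists.

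Two labels are in the same part of $\hat P_j$ if they picked the same round and the same level-$j$ copy. Labels with no path are singletons at all levels.

**Step 5: the code.** Let $\hat P_0$ be the partition into singletons. A codeword first names its part of $\hat P_{J'}$ with $\lambda$ bits. Then, for $j=J'-1,\dots,0$, it names its part of $\hat P_j$ inside its part of $\hat P_{j+1}$ with $6pt_{j+1}$ bits.

## 4 Theoretical analysis

**The approximation threshold.** The following two theorems match.

**Theorem 4.1.** *There are absolute constants $c>0$ and $k_0$ such that, for every fixed $k\ge k_0$, it is NP-hard to approximate $\mathrm{OPT}$ within a factor $2^{c\sqrt{\log k}}$ on directed graphs of out-degree at most $k$.*

**Theorem 4.2.** *For every $k\ge2$ and every input with $|S_i|\le k$, the algorithm of Section 3 returns a tree of expected cost at most $2^{O(\sqrt{\log k})}\,\mathrm{OPT}$. Its running time is polynomial in the input size, with degree independent of $k$.*

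Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio attainable in randomized polynomial time is $2^{\Theta(\sqrt{\log k})}$ for large fixed $k$. This is consistent with the $O(\log n)$-approximation, since $n\to\infty$ while $k$ stays fixed.

**Why losses multiply across scales.** The proof of Theorem 4.1 passes through a problem that has explicit conflicts and no cluster sizes.

**Definition 4.3.** A *layered instance* consists of a finite set $U$ and, for each level $j=0,\dots,J$:

- a tag in $\{0,1,*\}^b$ for every element of $U$;
- a distribution $\mathcal D_j$ on nonempty subsets of $U$;
- a target $a_j\ge1$.

Two elements *clash* at level $j$ if, in some position of their level-$j$ tags, one has 0 and the other has 1. A hierarchy $P_0,\dots,P_J$ on $U$ is *valid on* $U'\subseteq U$ if, for every $j$, no part of $P_j$ contains two elements of $U'$ that clash at level $j$. Its *stretch* is $\max_j\mathbb E_{S\sim\mathcal D_j}\#_{P_j}(S)/a_j$.

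**Proposition 4.4.** *For every fixed $J\ge2$, it is NP-hard to distinguish the following two cases.*

- *Yes: some hierarchy is valid on $U$ and has stretch at most 1.*
- *No: every hierarchy that is valid on at least $7/8$ of $U$ has stretch greater than $2^{J-2}$.*

*The instances satisfy $J\le b=O(J)$ and $a_j\le2^{O(J^2)}$, and every $S$ in the support of $\mathcal D_j$ has $|S|\le8J2^Ja_j$. The distributions are listed explicitly, and their nonzero probabilities are at least inverse polynomial.*

Each element has $J$ coordinates, and each coordinate is either an *anchor* or an *answer* in a two-prover game. If the game is nearly satisfiable, anchors and answers can be paired in every coordinate, and the finest clusters group $2^J$ elements at a time. Otherwise, a cheap level-$j$ clustering puts most answers in clusters where they far outnumber the anchors. Most answers then have no partner at any finer level, and this happens in all $J$ coordinates at once.

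To return to label trees, we attach group coordinates to the elements, so that keeping clashing elements together requires a much larger cluster. Consecutive scales are separated by a factor $2^{O(J)}$. This gives sets of size $2^{O(J^2)}$ and a gap of $2^J/\mathrm{poly}(J)$.

**Balanced clustering of PIFA embeddings.** Our algorithm uses PIFA only to form shortlists. Using it to choose the splits can be much worse.

**Proposition 4.5.** *Let $r\ge2$ be a power of two and let $k=9r^2(r-1)$. There are arbitrarily large undirected $k$-regular graphs on which recursive exact balanced 2-means, applied to PIFA embeddings with identity features, returns a tree of cost $\Omega(k^{1/3})\,\mathrm{OPT}$.*

# Appendix

## A Conclusions

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the training cost of label trees with at most $k$ labels per instance has approximation threshold $2^{\Theta(\sqrt{\log k})}$ for large fixed $k$. We have not determined the constant in the exponent, and we have not proved the lower bound for undirected graphs of bounded degree.

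Symbols introduced in each proof below are local to that proof.

## B Proof of Proposition 4.4

### B.1 The game

We use two published results.

- **Håstad (2001).** For every fixed $\eta>0$, given linear equations over $\mathbb F_2$ with exactly three variables each, it is NP-hard to distinguish whether some assignment satisfies at least a $1-\eta$ fraction or none satisfies more than a $\frac12+\eta$ fraction.
- **Raz (1998).** There is $\gamma>0$ such that, if a two-prover one-round game has at most four answers per prover and value at most $11/12$, then its $m$-fold parallel repetition has value at most $2^{-\gamma m}$.

Take $\eta\le1/20$. Make three disjoint copies of the variable set. Replace each equation by the six equations that place its three variables in the three different copies. The Yes case is preserved.

For the No case, use $\pm1$ notation and let $f$ be the fraction of original equations satisfied minus the fraction violated. This is a multilinear cubic form. It is odd, so $|f|\le2\eta$ on the cube, and hence on the cube's convex hull. The corresponding quantity for the new system is the polarization of $f$:
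$$
\tfrac16\,\mathbb E_{\epsilon\in\{\pm1\}^3}\big[\epsilon_1\epsilon_2\epsilon_3\,f(\epsilon_1x+\epsilon_2y+\epsilon_3z)\big]\le\tfrac{27}{6}\cdot2\eta=9\eta .
$$
So no assignment satisfies more than $3/4$ of the new equations.

In the game, the first prover receives a uniform $m$-tuple $v$ of new equations. The second receives a tuple $w$ containing one uniformly chosen variable from each of them. The first answers with $\sigma\in\Sigma_v\subset\mathbb F_2^{3m}$, where $\Sigma_v$ is the product of the solution sets of the $m$ equations. The second answers with $\beta\in\mathbb F_2^m$. They win if $\pi_w(\sigma)=\beta$, where $\pi_w$ is the projection onto the chosen coordinates.

For $m=1$, the value in the No case is at most $1-\frac14\cdot\frac13=\frac{11}{12}$. So in general it is at most $\delta=2^{-\gamma m}$.

We record three facts.

- Each $\Sigma_v$ is a coset of $\Gamma=\{\alpha\in\mathbb F_2^3:\alpha_1+\alpha_2+\alpha_3=0\}^m$, which has size $\kappa=4^m$.
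- The linear map $\pi_w$ depends only on $w$, because the three variable sets are disjoint.
- Every $\beta$ has exactly $2^m$ preimages in each coset of $\Gamma$.

Set $L=8J4^J$ and $\rho=8J2^J$. Choose $m$ with $J\le m=O(J)$ and $\rho^2(L+1)^2\delta\le2$. Then set $r=2^m\rho$ and $\eta=1/(rm)$.

### B.2 The layered instance

For each $v$, let $B_v$ consist of $\kappa$ *anchors* $(v,c)$ with $c\in\Gamma$ and $\kappa$ *answers* $(v,\sigma)$ with $\sigma\in\Sigma_v$. Anchors and answers are regarded as distinct objects. Let $U=(\bigsqcup_vB_v)^J$. The sets $B_{v_1}\times\dots\times B_{v_J}$ partition $U$ into *blocks* of size $(2\kappa)^J$. Write $B(u)$ for the block of $u$.

Tags have length $b=6m$. The first half of the level-$j$ tag of $u$ is $c$ if $j\ge1$ and $u_j$ is an anchor $(v,c)$. The second half is $\sigma$ if $j<J$ and $u_{j+1}$ is an answer $(v,\sigma)$. All other positions are $*$.

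Let $\mathcal D_0$ be the uniform distribution on blocks, and let $a_0=\kappa^J$.

For $j\ge1$, let $a_j=2^{m+1}$ and sample from $\mathcal D_j$ as follows.

1. Choose uniformly a *context*, consisting of $u_{j+1},\dots,u_J$ and $v_1,\dots,v_{j-1}$.
2. Choose $w$ as in the game, and choose $\beta$ uniformly.
3. Independently $r$ times, choose $v$ conditionally on $w$, choose $\sigma\in\Sigma_v\cap\pi_w^{-1}(\beta)$ uniformly, and choose $z\in B_{v_1}\times\dots\times B_{v_{j-1}}$ uniformly. Include in $S$ the element $(z,(v,\sigma),u_{j+1},\dots,u_J)$, whose $j$th coordinate is an answer.

Each of the $r$ samples is uniform among the elements whose $j$th coordinate is an answer. For fixed $J$, the construction takes polynomial time and has the stated parameters.

### B.3 The Yes case

Fix an assignment $x$ that satisfies at least a $1-\eta$ fraction of the equations. Choose $\sigma_v\in\Sigma_v$ for each $v$, with $\sigma_v=x|_v$ whenever $x$ satisfies all equations of $v$. Pair the anchor $(v,c)$ with the answer $(v,\sigma_v+c)$. Give both members of this pair the *shift* $c$ and the *value* $\sigma_v+c$.

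Let $P_j$ group elements by the shifts of their coordinates $i\ge\max(j,1)$ and the values of their coordinates $i>j$. This is a hierarchy, and it is valid on $U$. Within a block, shifts determine values. So each block meets exactly $\kappa^J$ parts of $P_0$.

For $S\sim\mathcal D_j$ with $j\ge1$, the part of a sample in $P_j$ is determined by the shift $c=\sigma+\sigma_v$ of its $j$th coordinate. If $x$ satisfies $v$, then $\pi_w(c)=\beta+x|_w$, which leaves $2^m$ possible shifts. The expected number of samples whose $v$ is not satisfied is at most $rm\eta=1$. Hence $\mathbb E\#_{P_j}(S)\le2^m+1\le a_j$.

### B.4 The No case

Suppose that a hierarchy is valid on $U'$, where $|U'|\ge\frac78|U|$, and has stretch at most $2^{J-2}$. For $j\ge1$, call $u$ *$j$-small* if $u_j$ is an answer and
$$
|P_j(u)\cap B(u)|\le L(2\kappa)^{j-1}.
$$

**Few elements are small.** Fix $j$ and a context. For $C\in P_j$, let $f_C(v,\sigma)$ be the probability over $z$ that $(z,(v,\sigma),u_{j+1},\dots,u_J)$ is $j$-small and lies in $C$. Put
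$$
g_C(w,\beta)=\mathbb E_{v\mid w}\sum_{\sigma\in\Sigma_v:\ \pi_w(\sigma)=\beta}f_C(v,\sigma).
$$
For fixed $v$, all these elements lie in one block, and $z$ has $(2\kappa)^{j-1}$ possible values. Therefore
$$
\|f_C(v,\cdot)\|_1\le L,\qquad\sum_C\|f_C(v,\cdot)\|_1\le\kappa .
$$
By averaging, the same two bounds hold for $g_C(w,\cdot)$.

Say that two samples *collide* if both are $j$-small and they lie in the same part of $P_j$. Two given samples collide with probability $2^{-3m}\Phi$, where
$$
\Phi=\mathbb E_w\sum_{C,\beta}g_C(w,\beta)^2=\mathbb E_{(v,w)}\sum_{C,\sigma}f_C(v,\sigma)\,g_C(w,\pi_w(\sigma)).
$$

We bound $\Phi$ by building a strategy for the game. Using shared randomness, the provers select each part $C$ independently with probability $1/\kappa$. Let $F$ and $G$ be the sums of $f_C(v,\cdot)$ and of $g_C(w,\cdot)$ over the selected parts. The provers answer with probabilities proportional to $F$ and $G$, and arbitrarily if these vanish.

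Conditionally on $C$ being selected, $\|F\|_1$ and $\|G\|_1$ both have expectation at most $L+1$. The function $(s,t)\mapsto1/(st)$ is convex for $s,t>0$. Keep only the terms of the winning probability in which both provers use the same $C$. Jensen's inequality then gives
$$
\delta\ \ge\ \frac{\Phi}{\kappa(L+1)^2}.
$$
So, in every context, the collision probability is at most $2^{-m}(L+1)^2\delta$.

Let $\theta$ be the probability that a sample is $j$-small. The number of parts met by $S$ is at least the number of small samples minus the number of colliding pairs. Hence
$$
2^{J-2}\cdot2^{m+1}\ \ge\ \mathbb E\#_{P_j}(S)\ \ge\ r\theta-\tfrac12r^2\,2^{-m}(L+1)^2\delta\ \ge\ 2^m(\rho\theta-1).
$$
This gives $\theta\le2^J/\rho=1/(8J)$. So at most $1/8$ of $U$ is $j$-small for some $j$.

**Few other answers have a partner.** Fix a block $B$ and a part $C\in P_j$, and consider the elements of $C\cap B\cap U'$. They lie in a single part at every level $i\ge j$. By validity, in each coordinate $i>j$ they use at most one anchor (by the level-$i$ tags) and at most one answer (by the level-$(i-1)$ tags). If $j\ge1$, they also use at most one anchor in coordinate $j$. Consequently:

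- (i) for $j=0$, we have $|C\cap B\cap U'|\le2^J$, and each element of this set is determined by which of its coordinates are anchors;
- (ii) for $j\ge1$, at most $2^J(2\kappa)^{j-1}$ elements of $C\cap B\cap U'$ have an anchor in coordinate $j$.

Call $u\in U'$ *$j$-paired* if $u_j$ is an answer, $u$ is not $j$-small, and some element of $P_0(u)\cap B(u)\cap U'$ has an anchor in coordinate $j$.

Since $P_0$ refines $P_j$, facts (i) and (ii) show that a set $C\cap B$ with $C\in P_j$ contains at most $4^J(2\kappa)^{j-1}$ elements that are $j$-paired. If it contains any, its size exceeds $L(2\kappa)^{j-1}$. So at most a fraction $4^J/L=1/(8J)$ of $U$ is $j$-paired.

**Conclusion.** At least $5/8$ of $U$ lies in $U'$ and is neither $j$-small nor $j$-paired for any $j$. Take two such elements in the same block and the same part of $P_0$. If one had an answer and the other an anchor in coordinate $j$, the first would be $j$-paired. So they have the same anchor coordinates, and they are equal by (i). Therefore
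$$
\mathbb E_{B\sim\mathcal D_0}\#_{P_0}(B)\ge\tfrac58(2\kappa)^J>2^{J-2}a_0 ,
$$
a contradiction. ∎

## C Proof of Theorem 4.1

### C.1 Two subgroups

Let $q$ be a power of 4 and let $\Lambda$ be a positive integer. Let $G=\mathrm{SL}_2\big(\mathbb F_q[x]/(x^{10\Lambda})\big)$, so that $q^{10\Lambda}\le|G|\le q^{40\Lambda}$. It has two subgroups of order $q$,
$$
H_0=\{I+\alpha xE_{12}:\alpha\in\mathbb F_q\},\qquad H_1=\{I+\alpha xE_{21}:\alpha\in\mathbb F_q\},
$$
where $E_{12}$ and $E_{21}$ are matrix units.

**Lemma C.1.** *Let $G$ act freely on the right on a set $\Omega$, and let $X\subseteq\Omega$ have size at most $q^{2\Lambda}$. There is a map $\epsilon:X\to\{0,1\}$ such that, for $e=0,1$, every $H_e$-orbit contains at most $\sqrt q$ points of $\epsilon^{-1}(e)$.*

*Proof.* Consider a product of $s$ nonidentity elements taken alternately from the two subgroups, where $1\le s<10\Lambda$. Its coefficient of $x^s$ is a nonzero multiple of a matrix unit. So the product is not the identity.

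Now take two distinct such words of length $5\Lambda$, both starting in $H_0$. If their products were equal, cancelling their common prefix and multiplying one by the inverse of the other would give an alternating word of length between 1 and $10\Lambda-1$ equal to the identity. So their products are distinct.

Suppose that $X$ is nonempty and that every orbit of $H_0$ or $H_1$ that meets $X$ does so in more than $\sqrt q$ points. From any point of $X$, there are then at least $q^{5\Lambda/2}$ such words that keep us inside $X$. They end at distinct points, which contradicts $|X|\le q^{2\Lambda}$.

So some $H_e$-orbit contains between 1 and $\sqrt q$ points of $X$. Set $\epsilon=e$ on these points, remove them, and repeat. No orbit is used twice. ∎

### C.2 The reduction

Fix a large $J$ and take an instance from Proposition 4.4. Set
$$
g=2^{J-2},\qquad\Lambda=32bg,\qquad D=\Lambda^{J+1},\qquad k_J=D\Lambda\max_ja_j=2^{O(J^2)}.
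$$
Since $b\ge J$, every $S$ in the support of $\mathcal D_j$ has $|S|\le\Lambda a_j$.

Let $t_j=t_0\Lambda^j$ and $q_j=2^{t_j}$, where $t_0$ is the least even integer such that
$$
q_0\ge\max(|U|,2k_J)\qquad\text{and}\qquad\sqrt{q_0}\ge128(J+1)bD .
$$
Let $G_j$ be the group of Section C.1 for $q=q_j$. Put $\Omega_j=G_j^{\,b}$ and $\Omega=\Omega_0\times\dots\times\Omega_J$. The label set is $U\times\Omega$. For $p\in[b]$, the *$(j,p)$-action* is right multiplication on the $p$th component of $\Omega_j$. It is a free action of $G_j$ on $\Omega$.

We define $(J+1)(b+1)$ families of random label sets, each with a weight.

**Test family $j$**, of weight $1/(Da_jt_{j+1})$. Draw $S\sim\mathcal D_j$ and a uniform $\omega\in\Omega$. Obtain $\omega^1,\dots,\omega^D$ from $\omega$ by independently resampling its $\Omega_j$-coordinate. Output $S\times\{\omega^1,\dots,\omega^D\}$.

**Orbit family $(j,p)$**, of weight $1/(Dt_j)$. Draw a uniform label $(u,\omega)$, and let $e$ be the symbol in position $p$ of the level-$j$ tag of $u$. If $e=*$, output the empty set. Otherwise output $\{(u,\omega h^1),\dots,(u,\omega h^D)\}$, where the $h^i$ are independent uniform elements of $H_e\le G_j$ and act by the $(j,p)$-action.

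All these sets have size at most $k_J$. The *weighted cost* of a code is the sum, over the families, of the weight times $\mathbb E\tau(\text{output})$.

For fixed $J$ we have $t_0=\log|U|+O_J(1)$. So there are polynomially many labels and outcomes, and all weights and nonzero probabilities are at least inverse polynomial. Multiply each product of a weight and a probability by a common polynomial factor that makes it at least 1, round up, and list each nonempty outcome that many times. The result is an unweighted input whose cost is proportional to the weighted cost, within a factor 2, for every code.

### C.3 The Yes case

Let $P_0,\dots,P_J$ be valid on $U$ with stretch at most 1. For each part of $P_j$, fix a string $(e_1,\dots,e_b)\in\{0,1\}^b$ that agrees with all non-$*$ entries of the level-$j$ tags in that part. Validity makes this possible.

The codeword of $(u,\omega)$ has one segment for each $j=J,J-1,\dots,0$, in this order. Segment $j$ has three fixed-length fields:

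1. the name of $P_j(u)$, in $t_0$ bits;
2. the cosets $\omega_{j,p}H_{e_p}$ for $p\in[b]$, in $40bt_{j+1}$ bits;
3. the positions of the $\omega_{j,p}$ within these cosets, in $bt_j$ bits.

The codeword ends with the name of $u$, in $t_0$ bits. The codewords are distinct and have equal length. The suffix that starts at segment $j$ has length at most $85bt_{j+1}$. The suffix that follows segment $j$ has length at most $85bt_j$.

Consider an output of test family $j$. Its codewords have at most $\#_{P_j}(S)$ distinct prefixes of each length before segment $j$. They have at most $D\#_{P_j}(S)$ of each length within that segment, and at most $D|S|$ afterwards. Hence
$$
\mathbb E\tau\le85b\,(t_{J+1}a_j+t_{j+1}Da_j+t_jD\Lambda a_j)\le255b\,Da_jt_{j+1},
$$
where we used $t_{J+1}=Dt_0$.

In an output of orbit family $(j,p)$, all codewords agree before the third field of segment $j$. Hence
$$
\tau\le85bt_{J+1}+86bDt_j\le171b\,Dt_j .
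$$

The weighted cost is therefore at most $255b(J+1)(b+1)=O(J^3)$.

### C.4 The No case

Let $Z=g/(8(J+1))$, which is at least 1 for large $J$. Suppose that some code has weighted cost at most $Z$. Let $Q_j=Q^{(t_{j+1})}$ be given by Lemma 2.1(b). These partitions form a hierarchy, and the parts of $Q_j$ have size at most $q_j^{2\Lambda}$. The same lemma gives
$$
\mathbb E\#_{Q_j}(\text{test family }j)\le1+ZDa_j\le2ZDa_j,\tag{1}
$$
$$
\mathbb E\#_{Q_j}(\text{orbit family }(j,p))\le1+ZD/\Lambda\le2ZD/\Lambda.\tag{2}
$$
For $\omega\in\Omega$, let $P^\omega_j$ be the partition of $U$ that $Q_j$ induces on $U\times\{\omega\}$. We find an $\omega$ for which this hierarchy contradicts the No case of Proposition 4.4.

**The stretch is small.** In test family $j$, condition on $S$ and on one $\omega^i$. The parts of $Q_j$ that meet $S\times\{\omega^i\}$ contain at most $|S|q_j^{2\Lambda}$ labels in total. The probability that another of the $D$ copies meets these parts is at most
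$$
D|S|q_j^{2\Lambda}/|\Omega_j|\le k_J/q_j\le\tfrac12 .
$$
So the left side of (1) is at least $\frac D2\mathbb E_\omega\mathbb E_S\#_{P_j^\omega}(S)$. This gives $\mathbb E_\omega\mathbb E_S\#_{P^\omega_j}(S)\le4Za_j$. By Markov's inequality and a union bound over $j$,
$$
\Pr_\omega[\text{the stretch of }P^\omega\text{ exceeds }g]\le(J+1)\cdot4Z/g=\tfrac12 .\tag{3}
$$

**Few deletions remove all clashes.** Fix $(j,p)$. For each part $C\in Q_j$, apply Lemma C.1, with the $(j,p)$-action, to the projection of $C$ onto $\Omega$. Call the resulting map $\epsilon_C$. Delete $(u,\omega)\in C$ if position $p$ of the level-$j$ tag of $u$ equals $\epsilon_C(\omega)$. If $(u,\omega)$ and $(u',\omega)$ lie in $C$ and have opposite bits in this position, then one of them is deleted.

We now bound the number of deletions. Consider a label $(u,\omega)\in C$ whose tag has a bit $e$ in this position. Call it *light* if
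$$
|C\cap(\{u\}\times\omega H_e)|\le q_j/(2D).
$$
In orbit family $(j,p)$, each of the $D$ samples is uniformly distributed over the labels that have a bit in this position. Given one sample, the others are uniform on its orbit. So a light sample is the only sample in its part with probability at least $1/2$. By (2), the light labels make up at most a fraction $4Z/\Lambda$ of all labels.

By Lemma C.1, each set $C\cap(\{u\}\times\omega H_e)$ loses at most $\sqrt{q_j}$ labels. If its labels are not light, this is at most a fraction $2D/\sqrt{q_j}$ of the set.

Summing over all $(j,p)$, the deleted fraction of labels is at most
$$
(J+1)b\Big(\frac{4Z}{\Lambda}+\frac{2D}{\sqrt{q_0}}\Big)\le\frac1{64}+\frac1{64}=\frac1{32}.
$$
So, with probability at least $3/4$ over $\omega$, at most $1/8$ of $U\times\{\omega\}$ is deleted. The hierarchy $P^\omega$ is valid on the elements that remain. Together with (3), this gives a hierarchy that is valid on at least $7/8$ of $U$ and has stretch at most $g=2^{J-2}$, a contradiction.

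### C.5 The gap

The optimal weighted cost is $O(J^3)$ in the Yes case and exceeds $2^{J-2}/(8(J+1))$ in the No case. Removing the weights, passing from codes to trees, and passing to a directed graph as in Section 2 each lose only a constant factor. So approximation within $\Omega(2^J/J^4)$ is NP-hard at out-degree $k_J\le2^{CJ^2}$, for an absolute constant $C$. Given a sufficiently large $k$, take $J=\lfloor\sqrt{(\log k)/C}\rfloor$. ∎

## D Proof of Theorem 4.2

Let $\tau^*$ be the prefix count of an optimal code. In Sections D.1–D.3 we fix one class $\lambda$. There, $S_1,\dots,S_N$ denote the nonempty restricted sets, and
$$
B=\sum_i\min\{k\lambda,\ \lambda+\tau^*(S_i)\}.
$$
Note that $B\ge N\lambda$ and $B\ge\sum_i|S_i|$. We show that the code for this class has expected cost $2^{O(J)}B$.

### D.1 The shortlists are small

By Cauchy–Schwarz, $\sum_i(\sum_{l\in S_i}y_l)^2\le k\sum_lw_ly_l^2$ for every $y$. So $\|\mathbf Z\mathbf Z^\top\|\le k$, and
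$$
\mathbf R=\sum_{s\ge0}\big(\mathbf Z\mathbf Z^\top/2k\big)^s .
$$
This matrix is symmetric and entrywise nonnegative, with $\mathbf R_{ll}\ge1$ and $\|\mathbf R\|\le2$. Each row has squared norm at most 4, so
$$
|N_j(l)|\le4\cdot16^{pt_j}\le2^{6pt_j}.
$$

Each label can use at most $\prod_j2^{6pt_j}\le2^{2\lambda}\le n^4$ leaves. So the linear program has polynomial size. The numbers $\mathbf R_{lv}^2$ are rational, so the lists can be computed exactly.

By symmetry of $\mathbf R$, labels that share a level-$j$ copy all lie in $N_j(v_j)$. So the field lengths in Step 5 suffice.

### D.2 The linear program has small value

Let $P_j$ be the partition $Q^{(t_j)}$ of the optimal code, restricted to the class. For $j\le J'$ we have $t_j\le\lambda$. Lemma 2.1(b) and $|S_i|\le k$ then give
$$
t_j\sum_i\#_{P_j}(S_i)\le B.\tag{4}
$$

Define
$$
\phi_l(v)=\Big(\frac{\mathbf R_{lv}}{\sqrt{w_l}}\Big)^{1/p},\qquad\psi_i(v)=\Big(\sum_{l\in S_i}\phi_l(v)^p\Big)^{1/p}.
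$$
For a set $C$, write $\phi_l(C)$ and $\psi_i(C)$ for the sums over $v\in C$.

Let $\nu_{l,j}$ be the distribution proportional to $\phi_l$ on $P_j(l)\cap N_j(l)$. This set contains $l$. Since $|P_j(l)|\le4^{t_j}$,
$$
\phi_l\big(P_j(l)\setminus N_j(l)\big)\le w_l^{-1/(2p)}\le\phi_l(l).
$$
Therefore $\nu_{l,j}(v)\le2\phi_l(v)/\phi_l(P_j(l))$. Let $x_l$ be the flow that chooses the $v_j\sim\nu_{l,j}$ independently. These flows are feasible.

The identity $\mathbf R=\mathbf I+\mathbf Z\mathbf Z^\top\mathbf R/2k$ implies
$$
\frac1{w_l}\sum_{i:\,l\in S_i}\psi_i(v)^p\le2k\,\phi_l(v)^p .
$$
By Minkowski's inequality, the same holds with the set $P_j(l)$ in place of $v$.

Call a pair $(i,l)$ with $l\in S_i$ *exceptional* if $\psi_i(P_j(l))>2\phi_l(P_j(l))$ for some $j$. By Markov's inequality, the number of exceptional pairs is at most $J\cdot2k2^{-p}\cdot kN\le N$.

For every other pair and every $v\in P_j(l)$, we have $\phi_l(v)\le\psi_i(v)$, and so
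$$
\nu_{l,j}(v)\le4\,\psi_i(v)/\psi_i(P_j(l)).
$$
Consider the non-exceptional labels of $S_i$ in one part of $P_j$. They also share their parts at all coarser levels. So their flows at level $j$ are all bounded by $4^J$ times a single probability vector. An exceptional pair adds at most 1 to $M_j(S_i)$. Hence
$$
\sum_iM_j(S_i)\le4^J\sum_i\#_{P_j}(S_i)+N\le2\cdot4^J\sum_i\#_{P_j}(S_i).
$$
By (4), the linear program has value at most $2J4^JB$.

### D.3 The rounding

Now let $x$ be an optimal solution. Put $y_l(a)=K^{-e_l(a)}$, so that $x_l(a)\le y_l(a)<Kx_l(a)$. In one round, the $l$-copy of $a$ is connected to the root with probability $y_l(a)$.

**Each label usually finds a path.** Let $X$ be the sum of $x_l(a)/y_l(a)$ over the leaves $a$ whose $l$-copy is connected. Then $\mathbb EX=1$. Grouping pairs of leaves by their last common ancestor $a'$ gives
$$
\mathbb EX^2\le\sum_{a'}x_l(a')^2/y_l(a')\le J+1 .
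$$
So $\Pr[X>0]\ge1/(J+1)$, and $l$ fails in all rounds with probability at most $1/k$.

**Each set uses few copies.** Fix a set $S$ and a level $j$, at depth $h\le J$. For a node $a$ of depth at most $h$, let $z(a)$ be the sum of $\max_{l\in S}x_l$ over the depth-$h$ nodes of its subtree. Then $z$ is a flow of value $M_j(S)\in[1,k]$, and $z\ge x_l$ for every $l\in S$.

Draw a path $a_0,\dots,a_h$ according to $x_l$. Put
$$
\rho_s=\frac{z(a_s)}{x_l(a_s)}\ge1,\qquad\Pi=\prod_{s=1}^h\max\Big(1,\frac{\rho_s}{\rho_{s-1}}\Big).
$$
Given the past, $\rho_s/\rho_{s-1}$ has expectation at most 1. So $\mathbb E\Pi\le2^J$.

Call $(l,a_h)$ *regular* if $\Pi\le2^Jk$. For each $l$, the irregular nodes carry $x_l$-flow at most $1/k$. So irregular pairs with $l\in S$ contribute at most $K$ connected copies in expectation.

For a regular pair, the upward steps of $\log_K\rho_s$ sum to at most $\log_K(2^Jk)\le J+1$. This sequence starts at a value at most $J$ and stays nonnegative. Its total variation is therefore at most $3J+2\le5J$.

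The integers $d_s=e_l(a_s)-\lfloor\log_K(1/z(a_s))\rfloor$ are within 1 of $\log_K\rho_s$. Hence $\sum_s|d_s-d_{s-1}|\le7J$. Given $a_h$, these increments determine the copy. So each node has at most $2^J\binom{8J}{J}\le2^{9J}$ copies that arise from regular pairs. Each is connected with probability at most $K\max_{l\in S}x_l(a_h)$.

Summing over the rounds and adding the labels with no path,
$$
\mathbb E\#_{\hat P_j}(S)\le\lceil(J+1)\ln k\rceil\,K\big(2^{9J}M_j(S)+1\big)+1\le2^{O(J)}M_j(S).
$$

Since $\lambda<6pt_{J'+1}$, the code of Step 5 satisfies
$$
\tau(S)\le6p\sum_{j=0}^{J'}t_{j+1}\#_{\hat P_j}(S).
$$
The terms with $j=0$ sum to $6pt_1\sum_i|S_i|\le12pB$. For the other terms, use $t_{j+1}=Kt_j$ and the bound of Section D.2. As $p=O(J^2)$, the expected cost of the class is $2^{O(J)}B$.

### D.4 Summing over the classes

Return to the original sets. Let $l_i=\max S_i$ and let $\lambda_i$ be its class, so that $\lambda_i\le1+2\log l_i$. The class prefixes cost at most $2\lambda_i$ for $S_i$.

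Consider the contribution of $S_i$ to the quantities $B$ of the various classes. Classes with $\lambda\le\lambda_i/k$ contribute at most $2\lambda_i$ in total. At most $1+\log k$ other classes meet $S_i$, and each contributes at most $\lambda_i+\tau^*(S_i)$. So the expected total cost is at most
$$
2^{O(J)}\sum_i\big(\lambda_i+\tau^*(S_i)\big).
$$

Let $W=\sum_i|S_i|\le\mathrm{OPT}'$, and let $\ell_l$ be the length of the optimal codeword of $l$. The ordering of the labels gives $l\le W/w_l$. Using $\log y\le y$,
$$
\log l\le\ell_l+W2^{-\ell_l}/w_l .
$$
Each $l$ equals $l_i$ for at most $w_l$ indices $i$. Kraft's inequality therefore gives $\sum_i\log l_i\le\mathrm{OPT}'+W$. Hence $\sum_i\lambda_i=O(\mathrm{OPT}')$, and Lemma 2.1(a) completes the proof. ∎

## E Proof of Proposition 4.5

Let $d=9r^2$. Friedman (2008) proved that, for fixed $d$ and $\varepsilon>0$, a random $d$-regular graph has all nontrivial eigenvalues at most $2\sqrt{d-1}+\varepsilon$ in absolute value with probability tending to one. So for every large power of two $N$, there is a $d$-regular graph $H$ on $[N]$ whose nontrivial eigenvalues are at most $3\sqrt d$ in absolute value.

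On $[N]\times[r]$, take the graph with adjacency matrix
$$
\mathbf A=\mathbf A_H\otimes(\mathbf 1\mathbf 1^\top-\mathbf I_r).
$$
It is $k$-regular and has $n=Nr$ nodes. The Gram matrix of its PIFA embeddings is proportional to
$$
\mathbf A^2=\mathbf A_H^2\otimes\big((r-2)\mathbf 1\mathbf 1^\top+\mathbf I_r\big).
$$

On a cluster $[N]\times C$ with $|C|$ even, balanced 2-means maximizes $\mathbf s^\top\mathbf A^2\mathbf s$ over sign vectors $\mathbf s$ on the cluster that sum to zero. Restrict $\mathbf A^2$ to this cluster. The vectors $\mathbf 1\otimes\mathbf y$ with $\mathbf y\perp\mathbf 1$ have eigenvalue $d^2$. All other eigenvalues on the complement of the constant vector are at most $9d(r-1)^2<d^2$. So every optimal split halves $C$. After $\log r$ levels, the clusters are the sets $[N]\times\{c\}$.

For $X\subseteq[N]$ with $|X|\le N/d$, Cauchy–Schwarz (Tanner's bound) shows that the number of vertices of $H$ adjacent to $X$ is at least
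$$
\frac{(d|X|)^2}{\|\mathbf A_H\mathbf 1_X\|^2}\ge\frac{d^2|X|^2}{d^2|X|^2/N+9d|X|}\ge\frac{d|X|}{10}.
$$
So a cluster $X\times\{c\}$ of this size is positive for at least $k|X|/10$ instances. At least $\log(N/d)$ levels consist of such clusters. The tree therefore costs at least $\frac1{10}nk\log(N/d)$.

On the other hand, consider the code that writes the vertex of $H$ first and the element of $[r]$ second. It has $\tau(S_i)\le d(\log N+2r)$ for every $i$. For large $N$, the ratio of the two costs is $\Omega(k/d)=\Omega(r)=\Omega(k^{1/3})$. ∎

## F Proof of Lemma 2.1

(a) In the binary tree of prefixes of a code, a nonempty set $S$ has at most $\tau(S)$ positive internal nodes. So $c(T,S)\le1+2\tau(S)\le3\tau(S)$.

Conversely, given a tree, replace each node that has $s$ children by a binary tree with $2(s-1)$ edges. The root-to-leaf paths of $S$ use only edges that come from positive nodes. So $\tau(S)\le2c(T,S)$.

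(b) If a codeword has length in $[at,(a+1)t)$, give its label the key consisting of $a$ and the first $\max(a-1,0)\,t$ bits of the codeword. Let $Q^{(t)}$ group the labels by key.

The codewords in one part form a prefix-free set and extend a common prefix by fewer than $2t$ bits. So a part has at most $4^t$ labels.

There is at most one part with $a=0$. Every other part that meets $S$ accounts for $t$ prefixes of a codeword of $S$, namely those with lengths in $((a-1)t,at]$. Different parts account for different prefixes. Hence $\#_{Q^{(t)}}(S)\le1+\tau(S)/t$.

Finally, let $t'=st$ for a positive integer $s$. The index at scale $t'$ is $a'=\lfloor a/s\rfloor$, and $(a'-1)t'\le(a-1)t$. So the key at scale $t$ determines the key at scale $t'$. ∎
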